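# The Minimum Cost of Full-Quality Microtask Crowdsourcing with Long-Lived Workers Who Can Quit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Chen and Liu proved that sending poorly performing workers to unpaid training sustains full quality as a symmetric equilibrium at an arbitrarily low cost. At such low costs, however, workers have negative utility and would rather quit. We study their model, with risk-neutral workers of known effort cost $c$, when a worker may quit at any time and his expected stay $T$ is large. Their mechanism then costs $c(1)+\Omega(T^{-1/2})$ per task. Call a mechanism transparent if it checks a solution only on submission and publishes the result. We prove that the minimum cost over all transparent mechanisms and their pure full-quality equilibria is $c(1)+(\kappa\ln T+O(1))/T$, where $\kappa$ is the price of a check divided by an explicit Kullback–Leibler divergence. The minimum is attained, up to the $O(1/T)$ term, with bounded rewards and bounded training. When solutions are validated directly, full quality is moreover the worker's unique best response. Finally, withholding verdicts lowers the cost to $c(1)+O(1/T)$, which is the best order for any mechanism with bounded pay and workload per slot.

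## I. Introduction

A requester who buys microtasks cannot afford to check every solution, and a worker who is rarely checked has little reason to be careful. Gao, Chen and Liu [1] addressed this conflict with a mechanism of two states. Workers are paid in a working state, and a rejected solution sends its author to a state of unpaid training. Their main theorem says that, for any reward and any positive rate of checking, sufficiently long training makes full quality a symmetric Nash equilibrium. The cost per task can therefore be made arbitrarily small.

That conclusion relies on workers being unable to quit. A solution of full quality costs its author $c(1)$, and nobody who is free to leave will supply it for less on average. The same freedom limits the threat of training, since a worker will only accept a punishment if the job is worth keeping. This leads to the following question: when workers can quit, how much more than $c(1)$ must a requester spend per task, and which mechanism achieves that amount?

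In this paper, we answer the question as the expected stay $T$ of a worker grows. Apart from the option to quit, we keep the assumptions of [1]: workers are identical and risk neutral, their cost function is known, and the requester commits to her mechanism. We consider pure equilibria, and call the cost per task in excess of $c(1)$ the *overhead*. We first show that the mechanism of [1] has overhead $\Omega(T^{-1/2})$ however it is tuned. If it relies on noisy direct validation alone, its overhead does not even tend to zero.

We then replace the single working state by a credit balance, which is multiplied by a likelihood ratio after each check until it becomes large. In this mechanism, full quality is the unique best response whatever other workers do. Staying is strictly better than quitting in every state, and rejoining under a new name does not help. For large $T$, the reward per task can be capped at any level above an explicit threshold, and the length of training does not depend on $T$.

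Our main result, Theorem 2, shows that this design is optimal up to $O(1/T)$ among *transparent* mechanisms, which check a solution only on submission and keep no hidden record. The minimum overhead is
$$\frac{\kappa\ln T+O(1)}{T}.$$
Here $\kappa$ is the price of a check divided by the divergence between its outcomes at quality $1$ and at the formal quality $q_0=1-c(1)/c'(1)$. When solutions can also be compared with one another, $\kappa$ is the smaller of the two such ratios. The ratio for comparisons is attained in a symmetric equilibrium by a variant that hires workers in pairs. The lower bound allows arbitrary rewards, training, dismissal and dependence on history. Finally, Theorem 3 shows that withholding verdicts removes the logarithm.

Section II reviews earlier work and Section III sets up the model. Section IV gives two basic lower bounds. We present the credit mechanism in Section V and prove its optimality in Section VI. Section VII treats withheld verdicts, Section VIII evaluates the constants, and Section IX concludes.

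## II. Related Work

Much of the work after [1] aims to reduce the number of trusted checks. Gao, Wright and Leyton-Brown [2] and Zarkoob, Fu and Leyton-Brown [3] minimize spot-checking probabilities. De Alfaro et al. [4] and Goel and Faltings [5] let workers check one another, so that a constant amount of trusted checking serves a large crowd. Contracts with costly inspection of a single task are studied in [6], [7]. Our objective is different: it counts rewards, validation and duplicated work together, for workers who may quit at any point of a long relationship.

In economics, deferred pay as a bond goes back to Becker and Stigler [8] and Akerlof and Katz [9], and promised utility as a state variable to Spear and Srivastava [10]. Dynamic contracts with endogenous monitoring are characterized in continuous-time models in [11]–[13]. The contract of Dai, Wang and Yang [13] looks for good news when promised utility is low and mainly for bad news when it is high, and our mechanism has a similar shape.

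Two results on rates are closest to ours. Sugaya and Wolitzky [14] show that, for a given monitoring technology, withholding feedback does not improve the power of $1-\delta$ at which inefficiency vanishes as the discount factor $\delta$ tends to one. Our results agree with this and identify a logarithmic gap when checks must be bought. For repeated allocation without money, Dai, Blanchard and Jaillet [15] use a number of audits logarithmic in the horizon and prove a constant lower bound. We know of no earlier result that gives the optimal order, or its constant, for the model of [1] with voluntary participation.

Several of our tools are borrowed. Likelihood-ratio betting is due to Kelly [16], and Bates et al. [17] connected such bets with contracts in a screening problem. The change of measure in Section VI is in the spirit of Lai and Robbins [18]. Charging newcomers to deter changes of identity follows Friedman and Resnick [19]. Section VII combines the delayed disclosure of Abreu, Milgrom and Pearce [20] and Fuchs [21] with a multiplicative reward like that of Shah and Zhou [22].

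## III. The Model

A requester has an unlimited supply of tasks and can hire new workers at any time. Time is divided into slots.

**Worker Model.** A solution of quality $q\in[0,1]$ is acceptable with probability $q$, independently of everything else, and costs the worker $c(q)$. As in [1], the function $c$ is convex and differentiable, with $c'>0$ and $c(0)>0$. We write
$$c_1=c(1),\qquad k=c'(1),\qquad q_0=1-c_1/k .$$
Thus $q_0$, which may be negative, is the root of the tangent to $c$ at $1$. By convexity,
$$c(q)\ge c_1-k(1-q)=k(q-q_0).\tag{1}$$

In each slot a worker is offered one production task, a batch of training tasks, or nothing, and he is told which. Training solutions have no value to the requester. Payments are nonnegative. After each slot the worker departs with probability $1-\delta$, independently of everything else, so his expected stay is $T=1/(1-\delta)$. His utility is the expected total of his payments minus his effort costs. He observes only his own choices and the requester's announcements and payments.

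We add one feature to [1]: after seeing any offer, the worker may quit and receive utility $0$ from then on.

**Validation Approaches.** The requester can learn about a solution only through two kinds of check.

*Direct validation* costs $d>0$ and is applied at most once to a solution. Its verdict is wrong with probability $\epsilon\in[0,1/2)$, independently of everything else. A solution of quality $q$ therefore passes with probability
$$p(q)=\epsilon+(1-2\epsilon)q .$$

*Comparison* shares a task among several workers. As in [1], acceptable solutions coincide and an unacceptable solution matches no other. This approach is only available for tasks with a unique answer, so we give results both with and without it.

**Mechanism Choice.** A mechanism is a rule, announced in advance, for hiring, assigning tasks, checking and paying. Finitely many workers are present in each slot, and each lottery has finitely many outcomes. Dismissing a worker means offering and paying him nothing from then on.

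**Definition 1 (Desirable Equilibrium).** A desirable equilibrium is a pure Nash equilibrium, with quitting counted among the deviations, in which every production solution has quality $1$.

Number the workers in order of hiring. Let $S_i$ be the expected amount spent on paying worker $i$ and validating his solutions. Let $M_i$ be his expected number of production tasks, where a task shared by $j$ workers counts $1/j$. We assume that every $S_i$ is finite and some $M_i$ is positive. The *mechanism cost* is
$$C=\limsup_{n\to\infty}\frac{S_1+\dots+S_n}{M_1+\dots+M_n}.$$

**Definition 2 (Transparent Mechanism).** A mechanism is transparent if its only memory is a public history and every slot runs as follows.

1. The offers are added to the history, and workers may quit.
2. A secret lottery decides which of this slot's tasks are shared and which of its solutions will be validated.
3. Workers submit solutions, the checks are carried out, and payments are made.
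4. All lottery outcomes, results and payments are added to the history. Departures then occur and are recorded.

No task or solution is used again in a later slot.

The mechanisms of [1] are of this kind, since they act on every check at once and keep no hidden record.

Our results involve the following constants. Put $p_0=p(q_0)$, so that $p_0<1-\epsilon$, and let
$$D_a=(1-\epsilon)\ln\frac{1-\epsilon}{p_0}+\epsilon\ln\frac{\epsilon}{1-p_0},\qquad D_c=\ln\frac1{q_0}.$$
We set $0\ln0=0$, $D_a=\infty$ if $p_0\le0$, and $D_c=\infty$ if $q_0\le0$. Both divergences are positive. Finally, let
$$\kappa_a=\frac{d}{D_a},\qquad \kappa_c=\frac{c_1}{2D_c},\qquad r_0=c_1+\frac{\epsilon k}{1-2\epsilon}=\frac{k(1-p_0)}{1-2\epsilon}.\tag{2}$$
Asymptotic notation refers to $T\to\infty$. Its constants depend only on $c$, $d$, $\epsilon$ and, in our constructions, on the fixed reward cap.

## IV. Basic Limits on the Mechanism Cost

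In this section we examine what the option to quit implies, first for the mechanism of [1] and then for arbitrary mechanisms.

### A. The Two-State Training Mechanism

In the working state of the mechanism $\mathcal M_t$ of [1], a solution goes to a three-worker vote with probability $1-\beta$. Otherwise it is validated with probability $\alpha$. The worker earns $r$ unless the solution is rejected, in which case he moves to the training state. There he does $N\ge1$ unpaid tasks per slot and returns with a probability $P_t$ that may depend on their quality.

Consider a symmetric equilibrium with quality $1$ in the working state and $\hat q$ in the training state. Let $U^w$ and $U^t$ be the long-term utilities of the two states, and put
$$\Delta=U^w-U^t,\qquad \rho=\beta\alpha\epsilon,\qquad s=1-\beta+\beta\alpha(1-2\epsilon).$$
By Proposition 3 of [1], which is the first-order condition at $q=1$,
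$$s(r+\delta\Delta)\ge k.\tag{3}$$

**Proposition 1.** *If workers are willing to stay in both states, i.e., $U^w,U^t\ge0$, then $\mathcal M_t$ has overhead $\Omega(T^{-1/2})$. If also $\beta=1$ and $\epsilon>0$, it has overhead $\Omega(1)$. Both bounds are uniform in the parameters of $\mathcal M_t$.*

*Proof.* The recursions for the two utilities can be written as
$$r(1-\rho)=c_1+U^w/T+\delta\rho\Delta,\qquad \delta P_t\Delta=U^t/T+Nc(\hat q).$$
Hence $0<\Delta\le U^w$ and $r(1-\rho)\ge c_1$. Per working slot, the requester spends at least $r(1-\rho)+\beta\alpha d$ and obtains $1-\frac23(1-\beta)$ tasks. The overhead $\Lambda=C-c_1$ therefore satisfies
$$\Lambda\ge U^w/T+\delta\rho\Delta+\beta\alpha d+\tfrac23c_1(1-\beta).$$
With $\mu=\min\{d,2c_1/3\}$, this gives $s\le\Lambda/\mu$ and $\Delta\le T\Lambda$. We also have $r\le2r(1-\rho)\le2(c_1+\Lambda)$. Substituting in (3),
$$k\mu\le\Lambda\big(2c_1+(T+2)\Lambda\big),$$
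which proves the first claim. If $\beta=1$, then $\alpha\le\Lambda/d$, and (3) gives
$$\frac{\epsilon k}{1-2\epsilon}\le\rho r+\delta\rho\Delta\le\frac{2\epsilon\Lambda(c_1+\Lambda)}{d}+\Lambda .$$
This proves the second claim. ∎

### B. Arbitrary Mechanisms

Fix a worker in a desirable equilibrium and drop the index $i$. Let $u$ be his expected utility and $e$ his expected effort on training. Let $n_p$ be his expected number of production solutions, of which $n_v$ are validated and $n_s$ belong to shared tasks. His expected payment is $u+c_1n_p+e$, and $M\le n_p-n_s/2$. Therefore
$$S-c_1M\ \ge\ u+e+d\,n_v+\tfrac12c_1n_s .\tag{4}$$

**Proposition 2.** *Every desirable equilibrium has $C\ge c_1$. If a worker is never paid more than $\bar r$ or given more than $\bar N$ tasks in a slot, then*
$$C\ge c_1+\frac{k\min\{d,c_1/2\}}{(\bar r+\bar Nc_1)\,T}.$$

*Proof.* The worker can quit at once, so $u\ge0$, and (4) gives the first claim.

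Let $E_t$ be the event that he does a production task in his $t$th slot. Let $E_t'\subseteq E_t$ be the event that this solution is ever checked. Consider the deviation that uses quality $q<1$ on this task and afterwards behaves as if it had used quality $1$.

Couple the deviating run with the equilibrium run so that the solution becomes unacceptable with probability $1-q$, independently of the equilibrium run. Apart from the effort saved, the two runs differ only in that case, and only from the slot in which the solution is first checked. From that slot on, the worker remains for at most $T$ slots in expectation, and his utilities in the two runs differ by at most $\bar r+\bar Nc_1$ per slot. Since the deviation is not profitable,
$$(c_1-c(q))\Pr(E_t)\le(1-q)(\bar r+\bar Nc_1)\,T\,\Pr(E_t').$$
Divide by $1-q$, let $q\uparrow1$ and sum over $t$. This gives $kn_p\le(\bar r+\bar Nc_1)T(n_v+n_s)$. Now apply (4) and $M\le n_p$. ∎

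## V. Reducing Mechanism Cost by Likelihood-Ratio Credit

The two-state mechanism checks every working solution at the same rate. Rare checks require a large stake, and a large stake in a single working state is expensive to provide. Our mechanism $\mathcal M_\ell$ lets the worker build up the stake from his own earnings, and checks him less often as it grows.

The mechanism uses direct validation only. Fix a reward cap $r>r_0$, and put
$$\theta=1+\frac1T,\qquad J=\frac{\theta k}{1-2\epsilon}.$$
If $p_0>0$, let
$$a=\frac{1-\epsilon}{p_0}>1,\qquad b=\frac{\epsilon}{1-p_0}<1 .$$
These are the likelihood ratios of a pass and of a failure, for quality $1$ against $q_0$. If $p_0\le0$, let $a=2$.

Let $N$ be the least integer such that $Nc(0)\ge2k$ and, when $p_0>0$, also $Nc(0)\ge 2k/((1-2\epsilon)(a-b))$. It does not depend on $T$. Define
$$\underline w=\frac{Nc(0)+c_1/T}{\delta},\qquad \overline w=T(r-\theta r_0).$$
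We require
$$\overline w\ge2a\max\{\underline w,J\}.\tag{5}$$
This holds for every $r>r_0$ when $T$ is large, and for every $\delta$ when $r$ is large.

The state of a worker is his *credit* $W\in\{0\}\cup[\underline w,\overline w]$. Each slot produces a *claim* $Z$, which is then settled.

Credit $0$ is the training state, and every new worker starts there. He does $N$ unchecked training tasks and obtains the claim $Z=\delta\underline w$.

A worker with positive credit does one production task. We call him *junior* if $W\le\overline w/a$ and *senior* otherwise. His validation probability $\alpha$ and his claim are as follows.

| State | $\alpha$ | $Z$ if unchecked | $Z$ after a pass | $Z$ after a failure |
|---|---|---|---|---|
| junior, $p_0>0$ | $\dfrac{J}{(a-b)W}$ | $W$ | $aW$ | $bW$ |
| junior, $p_0\le0$ | $2J/\overline w$ | $W-Jp_0$ | $W-Jp_0+\overline w/2$ | $W-Jp_0$ |
| senior | $2J/W$ | $W+\theta r_0$ | $W+\theta r_0$ | $W/2+\theta r_0$ |

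The claim is settled by a payment $x$ and a new credit $W'$:

- If $Z>\delta\overline w$, then $x=Z-\delta\overline w$ and $W'=\overline w$.
- If $\delta\underline w\le Z\le\delta\overline w$, then $x=0$ and $W'=Z/\delta$.
- If $Z<\delta\underline w$, then $x=0$. The new credit is $\underline w$ with probability $Z/(\delta\underline w)$ and $0$ otherwise.

The choice of $N$ and condition (5) ensure $\alpha\le1$. Every claim lies between $0$ and $\overline w+\theta r_0=r+\delta\overline w$, so $0\le x\le r$. In all three cases,
$$x+\delta\,\mathbb E[W'\mid Z]=Z.\tag{6}$$

**Theorem 1.** *Suppose that (5) holds. In $\mathcal M_\ell$, whatever other workers do, the optimal utility of a worker with credit $W$ is $W+c_1>0$. His unique optimal action in every state is to stay, with quality $1$ on production tasks and quality $0$ on training tasks. He cannot gain by rejoining as a new worker.*

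*Proof.* We first show that in every production state, quality $q$ gives the expected claim
$$\mathbb E_qZ=W+J\big(p(q)-p_0\big)=W+\theta k(q-q_0).\tag{7}$$
In the first row of the table, $p_0a+(1-p_0)b=1$, so $\mathbb E_qZ=W+\alpha W(a-b)(p(q)-p_0)$. The second row is immediate. In the third row, $\mathbb E_qZ=W+\theta r_0-J(1-p(q))$, and $\theta r_0=J(1-p_0)$ by (2).

Let $U(W)=W+c_1$. By (6), (7) and (1), in a production state
$$\mathbb E_q\big[x-c(q)+\delta U(W')\big]\le W+\frac{k(q-q_0)}{T}+\delta c_1=U(W)-\frac{k(1-q)}{T},$$
with equality at $q=1$. In the training state, qualities $q_1,\dots,q_N$ give
$$\delta\underline w-\sum_{j=1}^Nc(q_j)+\delta c_1=U(0)-\sum_{j=1}^N\big(c(q_j)-c(0)\big).$$
Quitting gives $0<U(W)$.

Thus every action has a nonnegative shortfall from $U(W)$, and only the stated action has shortfall zero. Since $U$ is bounded and $\delta<1$, summing over slots shows that the utility of any strategy equals $U(W)$ minus its expected total shortfall. This proves optimality and uniqueness. Rejoining replaces $U(W)$ by $U(0)\le U(W)$, so it only adds a nonnegative shortfall. ∎

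### A. Mechanism Cost

We next count the validations and training slots of a worker who behaves optimally.

**Proposition 3.** *From any initial credit $W_0$, the expected number of training slots in $\mathcal M_\ell$ is $O(1)$, and the expected number of validations is at most*
$$\frac1{D_a}\ln\frac{\overline w}{\max\{W_0,\underline w\}}+O(1).$$
*Consequently, the cost of $\mathcal M_\ell$ is at most $c_1+(\kappa_a\ln T+O(1))/T$.*

*Proof.* Let $X=\max\{W,\underline w\}$, and let $X'$ be its next value. A training slot leaves $X$ unchanged. In a production slot, the settlement rule gives $X'\ge\min\{Z,\overline w\}$.

Let $V_j$ and $V_s$ be the expected numbers of validations in junior and senior slots. A senior worker has $\alpha\le2aJ/\overline w$, so
$$V_s\le 2aJT/\overline w=O(1).$$
In a senior slot, $X'\ge X$ unless a validation fails, and then $X'\ge X/2$. Moreover, $Z\ge\overline w/(2a)\ge\underline w$, so a senior slot is never followed by training.

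Suppose that $p_0\le0$. Then $V_j\le2JT/\overline w=O(1)$. A junior worker has $Z\ge W$, so he never returns to training either. Both counts follow.

Now suppose that $p_0>0$. In a junior slot, $Z\le aW\le\overline w$, so $X'\ge Z$. Also $Z>0$ with probability one. Hence
$$\mathbb E[\ln X'-\ln X]\ge\alpha\big((1-\epsilon)\ln a+\epsilon\ln b\big)=\alpha D_a .$$
Summing the increments of $\ln X$ over the worker's stay gives
$$\ln(\overline w/X_0)\ge D_aV_j-V_s\ln2 .$$
This proves the bound on validations.

To count training slots, we use the potential $\underline w/X\in(0,1]$. In a junior slot,
$$\Pr(W'=0\mid Z)+\underline w/X'\le\underline w/Z .$$
If $Z\ge\delta\underline w$, this follows from $X'\ge Z$. Otherwise, with $z=Z/(\delta\underline w)$, the left side is $2-z\le1/z\le\underline w/Z$. Furthermore,
$$\mathbb E[W/Z]\le1-\alpha+\alpha\big(p_0+(1-p_0)\big)=1 .$$
So in a junior slot, the probability of being sent to training is at most the expected decrease of the potential. In other slots, the potential rises only after a senior validation, and then by at most $1$. The expected number of returns to training is therefore at most $1+V_s$.

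Finally, a new worker has utility $c_1$ and does $M=T-O(1)$ production tasks. His expected payment is his utility plus his effort, which is $c_1M+O(1)$. Since $\ln(\overline w/\underline w)=\ln T+O(1)$, we obtain $S-c_1M\le\kappa_a\ln T+O(1)$. ∎

In particular, workers spend a fraction $1-O(1/T)$ of their time on production.

### B. Workers in Pairs

When comparison is available, one duplicated task checks two workers. The next result uses this to replace $\kappa_a$ by $\kappa_c$.

**Proposition 4.** *For every $r>r_0$ and all large $T$, some transparent mechanism that pays at most $r$ per production task has a symmetric desirable equilibrium of cost at most $c_1+(\kappa_c\ln T+O(1))/T$.*

*Proof.* Workers are hired two at a time.

Suppose first that $q_0\le0$. Run $\mathcal M_\ell$ on one credit level common to the pair, with $\epsilon$ replaced by $0$ and $\delta$ by $\delta^2$. Each worker receives the prescribed payment. A validation is replaced by giving both workers the same task, and a match counts as a pass. When either worker leaves, the other is dismissed.

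If his partner follows Theorem 1, each worker faces exactly the problem of that theorem with the modified parameters, so we have an equilibrium. For these parameters $p_0=q_0\le0$. By Proposition 3, the expected numbers of shared tasks and training slots are $O(1)$, over an expected stay of $1/(1-\delta^2)\ge T/2$. The cost is $c_1+O(1/T)$.

Now suppose that $q_0>0$. Both workers begin with the training slot of $\mathcal M_\ell$. They then remain *paired* as long as both are present and their common credit $W$ lies in $[\underline w,q_0\overline w]$. In a paired slot they share a task with probability $\theta kq_0/W\le1$. Each obtains the claim $W/q_0$ after a match, $0$ after a mismatch, and $W$ if no task is shared. Claims are settled as before. Once the pairing ends, each remaining worker continues alone in $\mathcal M_\ell$.

If his partner uses quality $1$, a worker's expected claim in a paired slot is
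$$W+\frac{\theta kq_0}{W}\Big(\frac{qW}{q_0}-W\Big)=W+\theta k(q-q_0).$$
This is (7), so the proof of Theorem 1 applies and gives a desirable equilibrium.

In this equilibrium, the credit never falls during the pairing. The credits $w_1,w_2,\dots$ at which tasks are shared satisfy $w_{j+1}\ge w_j/q_0$ and $\underline w\le w_j\le q_0\overline w$. Hence at most $\ln(\overline w/\underline w)/D_c$ tasks are shared.

Let $R$ be the value of $\ln(\overline w/W)$ when the worker starts to work alone, with $R=0$ if he never does. If the pairing ends because the credit exceeds $q_0\overline w$, then $R\le D_c$. Otherwise it ends because the partner departs, which has probability $1/T$ after each slot. Thus
$$\mathbb ER\le D_c+\frac1T\ln\frac{\overline w}{\underline w}+\frac1T\,\mathbb E\sum_{t\text{ paired}}\ln\frac{\overline w}{W_t}.$$
A paired slot has a shared task with probability $\theta kq_0/W_t$, and $\ln z\le\sqrt z$. Therefore
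$$\mathbb E\sum_{t\text{ paired}}\ln\frac{\overline w}{W_t}=\mathbb E\sum_j\frac{w_j}{\theta kq_0}\ln\frac{\overline w}{w_j}\le\mathbb E\sum_j\frac{\sqrt{w_j\overline w}}{kq_0}\le\frac{\overline w}{kq_0(1-\sqrt{q_0})}.$$
So $\mathbb ER=O(1)$, and by Proposition 3 the expected numbers of direct validations and training slots are $O(1)$. It follows that $S=c_1n_p+O(1)$ and $M=n_p-n_s/2=T-O(\ln T)$. Hence $S-c_1M\le\kappa_c\ln T+O(1)$. ∎

## VI. The Minimum Cost of Transparent Mechanisms

We now prove that no transparent mechanism improves on Propositions 3 and 4 by more than $O(1/T)$. The argument has two steps. We first bound how fast a worker's stake can grow for a given expense on checks. We then sum this bound over his stay.

Fix a transparent mechanism and a desirable equilibrium. In the setting without comparison, let $\kappa=\kappa_a$ and omit all terms below that concern shared tasks. In the setting with comparison, let $\kappa=\min\{\kappa_a,\kappa_c\}$.

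### A. A Single Slot

Fix a worker and count slots from his hiring. Let $\mathcal H_t$ be the public history after the offers of slot $t$. Strategies are pure, so equilibrium actions are functions of the public history. Let $W_t$ be the worker's equilibrium utility from slot $t$ on, given $\mathcal H_t$, with $W_t=0$ if he is absent. Since he can quit, $W_t\ge0$ at every history of positive probability. We consider only such histories.

Suppose that he does a production task at $\mathcal H_t$, and write $W=W_t$. Let $\beta$ be the probability that the task is shared, and $\alpha$ the probability that it is not shared but is validated. If he uses quality $q$, his outcome $y$ has the following distribution $P_q$.

| $y$ | unchecked | pass (not shared) | fail (not shared) | match | mismatch |
|---|---|---|---|---|---|
| $P_q(y)$ | $1-\alpha-\beta$ | $\alpha p(q)$ | $\alpha(1-p(q))$ | $\beta q$ | $\beta(1-q)$ |

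If $P_1(y)>0$, let $Z(y)$ be the equilibrium expectation of this slot's payment plus $W_{t+1}$, given $\mathcal H_t$ and $y$. Otherwise let $Z(y)=0$. Thus $Z\ge0$.

Given an outcome with $P_1(y)>0$, the law of the next public history does not depend on $q$, and the solution is never examined again. So the worker can obtain at least $\mathbb E_qZ-c(q)$ as follows: he uses quality $q$, resumes equilibrium play if $P_1(y)>0$, and quits otherwise. This function of $q$ must be maximized at $q=1$, where it equals $W$. Hence
$$\mathbb E_1Z=W+c_1,\tag{8}$$
$$\alpha(1-2\epsilon)\big(Z(\text{pass})-Z(\text{fail})\big)+\beta\big(Z(\text{match})-Z(\text{mismatch})\big)\ge k.\tag{9}$$

For the rest of this subsection, assume $\kappa>0$. Then $p_0>0$, and $q_0>0$ in the setting with comparison. So $P_{q_0}$ is a probability distribution, even when $q_0$ is not a feasible quality. The left side of (9) is the slope of the affine function $\mathbb E_qZ$, and $k(1-q_0)=c_1$. Therefore
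$$\mathbb E_{q_0}Z\le W.\tag{10}$$
The divergence of $P_1$ from $P_{q_0}$ is $\alpha D_a+\beta D_c$. The expense of the slot, defined as $h=d\alpha+\frac12c_1\beta$, satisfies
$$h\ge\kappa(\alpha D_a+\beta D_c).\tag{11}$$

We measure the stake by a slightly flattened logarithm. Let
$$v(x)=\int_0^x\big(1-\sqrt{s/T}\big)^+ds,\qquad F(w)=\kappa\ln\frac{v(\kappa+w)}{v(\kappa)}.$$
The function $v$ is concave and nondecreasing, with $\min\{x,T\}/3\le v(x)\le x$ and $xv'(x)\le v(x)$. Hence $F$ is concave and nondecreasing, $F(0)=0$, and
$$F'(w)\le\frac{\kappa}{\kappa+w},\qquad F(w)\ge\kappa\ln\frac{\min\{\kappa+w,T\}}{3\kappa}.\tag{12}$$

**Proposition 5.** *Let $\kappa>0$. There is $\gamma>0$, depending only on $c$, $d$ and $\epsilon$, such that in every production slot, with $Y=\kappa+W$,*
$$\mathbb E_1F(Z)-F(W)\le h-g,\qquad\text{where } g=\frac{\gamma}{\sqrt{YT}}\,\mathbf 1\{Y\le T/2\}.$$

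*Proof.* Let $B(z)=v(Y)+v'(Y)(z-W)-v(\kappa+z)$. This function is convex and nonnegative, with $B(W)=B'(W)=0$. By (10),
$$\mathbb E_{q_0}v(\kappa+Z)\le v(Y)-\mathbb E_{q_0}B(Z).$$
For any positive function $f$ of the outcome, Jensen's inequality applied to $fP_{q_0}/P_1$ gives
$$\mathbb E_1\ln f\le\alpha D_a+\beta D_c+\ln\mathbb E_{q_0}f .$$
Take $f=v(\kappa+Z)/v(Y)$. Using (11), $\ln(1-z)\le-z$ and $v(Y)\le Y$, we obtain
$$\mathbb E_1F(Z)-F(W)\le h-\frac{\kappa}{Y}\,\mathbb E_{q_0}B(Z).\tag{13}$$
This proves the claim when $Y>T/2$.

Let $Y\le T/2$. Define
$$A=\frac{2c_1}{\min\{D_a,D_c\}},\qquad \eta=\min\Big\{1,\frac{k}{4A}\Big\},\qquad m=\min\{p_0,1-p_0,q_0,1-q_0\},$$
omitting $D_c$, $q_0$ and $1-q_0$ in the setting without comparison. We distinguish two cases.

*Case 1: $\alpha+\beta\ge A/Y$.* By (11), $h\ge2\kappa c_1/Y$. By concavity, (8) and (12),
$$\mathbb E_1F(Z)-F(W)\le\frac{\kappa c_1}{Y}\le h-\frac{\kappa c_1}{Y}\le h-\frac{\kappa c_1}{\sqrt{YT}}.$$

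*Case 2: $\alpha+\beta<A/Y$.* We have $(1+\eta)Y\le T$ and $|\sqrt{1\pm\eta}-1|\ge\eta/3$. Hence $|B'(z)|\ge\frac\eta3\sqrt{Y/T}$ whenever $z\ge0$ and $|z-W|\ge\eta Y$. Integrating,
$$B(z)\ge\frac\eta3\sqrt{\frac YT}\,\big(|z-W|-\eta Y\big)^+ .$$
Give the outcomes pass and fail the weight $\omega_y=\alpha$, and the outcomes match and mismatch the weight $\omega_y=\beta$. By (9), the sum of $\omega_y|Z(y)-W|$ over these outcomes is at least $k$. Since $P_{q_0}(y)\ge m\omega_y$,
$$\mathbb E_{q_0}\big(|Z-W|-\eta Y\big)^+\ge m\big(k-2(\alpha+\beta)\eta Y\big)\ge\frac{mk}{2}.$$
The right side of (13) is therefore at most $h-\kappa\eta mk/(6\sqrt{YT})$.

In both cases the claim holds with $\gamma=\kappa\min\{c_1,\eta mk/6\}$. ∎

### B. The Whole Stay

Let $C^*$ be the infimum of the mechanism cost over all transparent mechanisms and their desirable equilibria. Let $C_a^*$ be the same infimum over transparent mechanisms that use no comparison. We can now state our main result.

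**Theorem 2.** *As $T\to\infty$,*
$$C_a^*=c(1)+\frac{\kappa_a\ln T+O(1)}{T},\qquad C^*=c(1)+\frac{\min\{\kappa_a,\kappa_c\}\ln T+O(1)}{T}.$$
*The lower bounds need no limit on payments or training. For any fixed $r>r_0$, the upper bounds are attained by mechanisms that pay at most $r$ per production task, pay nothing otherwise, and use training batches whose size does not depend on $T$.*

*Proof.* The upper bounds are Propositions 3 and 4. If $\kappa=0$, the lower bound follows from $C\ge c_1$. So let $\kappa>0$ and $\delta\ge1/2$, and fix a worker.

In a production slot $t$, let $y_t$, $Z_t=Z(y_t)$, $h_t$ and $g_t$ be as above. In any other slot, let $y_t$ be constant, let $h_t$ be the worker's effort on training, and let $g_t=0$. In such a slot, the expected payment plus $W_{t+1}$ is $Z_t=W_t+h_t$. By Proposition 5 and $F'\le1$, every slot satisfies
$$\mathbb EF(Z_t)\le\mathbb E\big[F(W_t)+h_t-g_t\big].\tag{14}$$

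We next account for departures. Given $\mathcal H_t$ and $y_t$, a present worker survives the slot with probability $\delta$, and otherwise $W_{t+1}=0$. Payments are nonnegative, so
$$Z_t\ge\mathbb E[\delta W_{t+1}\mid\mathcal H_t,y_t,\text{survival}].$$
Let $G(w)=F(\delta w)/\delta$. Monotonicity of $F$, Jensen's inequality and $F(0)=0$ give
$$\mathbb EF(Z_t)\ge\mathbb EG(W_{t+1}).\tag{15}$$

Put $\psi=G-F$. Concavity and $F(0)=0$ imply $\psi\ge0$. By (12), $wF'(w)\le\kappa$, so $F(\delta w)\ge F(w)-\kappa\ln(1/\delta)$. Hence
$$\psi(w)\ge\Big(\frac1\delta-1\Big)F(w)-\frac{\kappa}{\delta}\ln\frac1\delta\ge\frac{F(w)-4\kappa}{T}.\tag{16}$$

Combining (14) and (15),
$$\mathbb E\big[\psi(W_t)+g_t\big]\le\mathbb EG(W_t)-\mathbb EG(W_{t+1})+\mathbb Eh_t .$$
We sum over $t$ and use $0\le G(w)\le w$, $\mathbb EW_0=u$ and (4). This gives
$$\mathbb E\sum_{t\ge0}\big(\psi(W_t)+g_t\big)\le u+\mathbb E\sum_{t\ge0}h_t\le S-c_1M.\tag{17}$$

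All terms on the left are nonnegative. Consider a production slot, and let $z=T/(\kappa+W_t)$. By (12) and (16),
$$T\big(\psi(W_t)+g_t\big)\ge\kappa\ln T-\kappa\ln(3\kappa)-4\kappa+\begin{cases}-\kappa\ln2,&z<2,\\ \gamma\sqrt z-\kappa\ln z,&z\ge2.\end{cases}$$
The function $\gamma\sqrt z-\kappa\ln z$ is bounded below. So the right side is at least $\kappa\ln T-K$, for a constant $K$ that depends only on $c$, $d$ and $\epsilon$. For large $T$ this quantity is positive, and (17) with $n_p\ge M$ gives
$$S\ge\Big(c_1+\frac{\kappa\ln T-K}{T}\Big)M .$$
This holds for every worker, which completes the proof. ∎

The threshold $r_0$ cannot be lowered for direct validation. Suppose that a transparent mechanism uses no comparison, pays at most $r<r_0$ per production task, and pays nothing otherwise. Let $W^*\le rT$ be the supremum of $W_t$ over equilibrium histories. In a production slot, (8) and (9) give
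$$W_t\le r+\delta W^*-\alpha\epsilon\big(Z(\text{pass})-Z(\text{fail})\big)-c_1\le\delta W^*+r-r_0 .$$
In every other slot, $W_t\le\delta W^*$. Hence $W^*=0$, and a production slot would have $W_t<0$. Such a mechanism obtains no production in any desirable equilibrium.

## VII. Withholding Verdicts

The logarithm in Theorem 2 is the expense of raising a publicly known stake from order $1$ to order $T$. A requester who keeps early verdicts secret can avoid it, because each early solution then puts a large future prize at risk.

**Theorem 3.** *For every $r>r_0$ and all large $T$, there is a nontransparent mechanism with cost $c(1)+O(1/T)$ in which every best response is to stay and use quality $1$ on all production tasks. It uses only direct validation, pays at most $r$ per slot, and assigns at most $N$ tasks per slot. Every mechanism with these two bounds has cost $c(1)+\Omega(1/T)$ in every desirable equilibrium.*

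*Proof.* The last claim is Proposition 2. For the construction, let $\nu=\lfloor\xi T\rfloor$, where $\xi\in(0,1/2]$ is a constant chosen below. Define
$$L=\sum_{t=1}^{\nu}\delta^{t-1},\qquad\alpha=\frac{2k}{(1-2\epsilon)Lc(0)},\qquad H=\frac{Lc_1}{\delta^{\nu}(1-\alpha\epsilon/2)^{\nu}} .$$
Since $\delta^\nu\ge1-\nu/T\ge1/2$, we have $\nu/2\le L\le\nu$. So $\alpha\nu$ is bounded by a constant independent of $\xi$, and $\alpha\le1$ for large $T$. Moreover,
$$c_1\nu/2\le H\le2c_1\nu\exp(\alpha\epsilon\nu).$$
We can therefore fix $\xi$ so small that $H\le\overline w$ for all large $T$. Then $H=\Theta(T)$.

A new worker first does $\nu$ unpaid production tasks, one per slot. Each is validated independently with probability $\alpha$, and nothing is disclosed. If $f$ of them fail, he then enters $\mathcal M_\ell$ with credit $2^{-f}H$. A credit below $\underline w$ is replaced by a lottery on $\{0,\underline w\}$ with the same mean.

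The worker learns nothing during the first $\nu$ slots, so it suffices to consider fixed plans for them. A plan to quit within these slots gives at most $0$. By Theorem 1, qualities $q_1,\dots,q_\nu$ followed by optimal play give
$$\delta^\nu c_1+\delta^\nu H\prod_{t=1}^{\nu}\Big(1-\frac{\alpha(1-p(q_t))}{2}\Big)-\sum_{t=1}^{\nu}\delta^{t-1}c(q_t).\tag{18}$$
Let $x=\sum_{t=1}^{\nu}(1-q_t)$. If $x=0$, then (18) equals $\delta^\nu c_1>0$. In general,
$$\frac{1-\alpha(1-p(q))/2}{1-\alpha\epsilon/2}\le\exp\Big(-\frac{\alpha(1-2\epsilon)(1-q)}{2}\Big),$$
so the middle term of (18) is at most
$$\varphi(x)=Lc_1\exp\Big(-\frac{kx}{Lc(0)}\Big).$$
By (1) and the monotonicity of $c$, the effort in (18) is at least $\max\{Lc(0),\,Lc_1-kx\}$.

Suppose that $x>0$. If $\varphi(x)\ge Lc(0)$, then $\varphi'<-k$ on $[0,x)$, so $\varphi(x)<Lc_1-kx$. Otherwise $\varphi(x)<Lc(0)$. In both cases (18) is strictly less than $\delta^\nu c_1$. Thus every best response stays and uses quality $1$ on all production tasks.

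By Proposition 3, the expected number of validations is at most
$$\alpha\nu+\frac{\ln(\overline w/H)+\mathbb E[f]\ln2}{D_a}+O(1)=O(1).$$
The expected number of training slots is $O(1)$, and a new worker's utility is at most $c_1$. Hence $S-c_1M=O(1)$ and $M=T-O(1)$. ∎

Theorems 2 and 3 show that, with bounded pay and workload, transparency raises the overhead by a factor of order $\ln T$ exactly when $\kappa>0$. For direct validation, this condition is $(1-\epsilon)c'(1)>(1-2\epsilon)c(1)$. When comparison is also available, it is $c'(1)>c(1)$.

## VIII. Numerical Values

We evaluate the constants in (2) for the example of [1], where $c(q)=(q+\lambda)^2/(1+\lambda)^2$, $d=10$ and $\epsilon=0.01$. Here $c(1)=1$ and $q_0=(1-\lambda)/2$.

| $\lambda$ | $q_0$ | $r_0$ | $\kappa_a$ | $\kappa_c$ |
|---|---|---|---|---|
| 0.2 | 0.40 | 1.017 | 11.75 | 0.55 |
| 0.5 | 0.25 | 1.014 | 7.69 | 0.36 |
| 0.8 | 0.10 | 1.011 | 4.65 | 0.22 |

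In these cases, a reward cap two percent above the effort cost suffices for large $T$, and comparison has a much smaller constant than direct validation. The logarithmic term vanishes for $\lambda\ge1$ when comparison is available, and for $\lambda\ge50/49$ when it is not.

## IX. Conclusions

We studied the model of Gao, Chen and Liu with workers who may quit. Their two-state mechanism then has overhead $\Omega(T^{-1/2})$. The minimum over all transparent mechanisms is $(\kappa\ln T+O(1))/T$, and a credit that grows by likelihood ratios attains it. With direct validation, this mechanism makes full quality the unique best response. With withheld verdicts and bounded pay and workload, the minimum overhead is $\Theta(1/T)$.

These cost results are asymptotic in $T$. Our mechanisms pay only when a credit of order $T$ has accumulated, so they rely on risk neutrality and on the requester's commitment. We have not treated workers with unknown or differing costs, and the sharp constant in Theorem 3 remains open.
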